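# Sharp Variance Bounds and Optimal Gradient Estimators for SDE-Based Solvers of Linear PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional linear Kolmogorov PDEs can be solved by minimizing a loss derived from a backward stochastic differential equation (BSDE). Richter and Berner (2022) proved that the Monte Carlo gradient of this loss has variance $O(\varepsilon^2/K)$ at batch size $K$, provided that the approximation and its spatial gradient are pointwise $\varepsilon$-accurate. Training, however, controls only the loss value $\ell$, which can be arbitrarily small compared with $\varepsilon^2$. We bound the variance in terms of $\ell$. For bounded, uniformly elliptic coefficients and any bounded sampling domain, the worst-case variance has exact order $\ell\log^{1+\gamma}(e+\varepsilon^2/\ell)/K$, where $\gamma$ is the growth exponent of the gradients involved. For $\gamma=0$ and a fixed initial time, we characterize the sampling distributions that remove the logarithm, and we show that for the heat equation none of them gives a dimension-free constant. We then construct an unbiased estimator with variance at most $27\bar\Lambda\ell/K$, where $\bar\Lambda$ measures the size of the parameter derivatives. This bound needs neither ellipticity nor closeness to the solution, holds on every time grid, and is optimal up to a universal factor.

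## 1. Introduction

This paper determines how the gradient noise of BSDE-based solvers for linear PDEs decays with the training loss, and it constructs an estimator with the best possible decay. Table 1 gives an overview.

| Estimator | Initial distribution | $K\times$ variance | Reference |
|---|---|---|---|
| standard | enough moments | $\lesssim\varepsilon^2$ | Richter and Berner (2022) |
| standard | bounded support | $\asymp\ell\log^{1+\gamma}(e+\varepsilon^2/\ell)$ | Proposition 2.1 |
| standard, $\gamma=0$ | heavy tails | $\lesssim\ell$, dimension-dependent constant | Proposition 2.2 |
| tilted | enough moments | $\le27\bar\Lambda\ell$ | Proposition 2.5 |

*Table 1. Worst-case gradient variance at loss value $\ell$ and pointwise error $\varepsilon$.*

Deep learning solvers for Kolmogorov equations simulate a stochastic differential equation (SDE) and fit a network to the sampled paths by stochastic gradient descent. Their accuracy depends on the variance of the gradient estimator. Richter and Berner (2022) showed that this variance vanishes at the solution for the BSDE loss, and that it stays small in a neighborhood of the solution. That neighborhood is defined by a weighted supremum norm over the whole space. The training loss is a mean square and gives no control of such a norm, so their bound does not say whether the noise decreases as training progresses.

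We make the following contributions:

- We replace the pointwise error by the loss, up to a logarithm. A matching lower bound holds for every admissible PDE and every bounded initial distribution.
- For bounded gradients and a fixed initial time, we give a necessary and sufficient condition on the initial distribution for the variance to be bounded by a multiple of the loss. The condition does not depend on the PDE.
- We introduce an unbiased estimator that has such a bound globally, in continuous and in discrete time. It changes the law of the simulated paths using four random directions in parameter space, however many parameters there are.

### 1.1. Related Work

The BSDE loss goes back to E et al. (2017). Vanishing gradient variance at the optimum was studied by Nüsken and Richter (2021) for control problems and by Richter and Berner (2022) for linear PDEs. Richter et al. (2024) carried these ideas over to backward regression schemes. To our knowledge, Proposition 2.7 of Richter and Berner (2022), recalled in (5) below, remains the best bound for this estimator near the solution. Ji and Ma (2026) bound moments of deep BSDE gradients on compact parameter sets for a fixed time grid. Park and Tu (2025) study discretization bias, which we do not address. In variational inference, Kim et al. (2024) bound the variance of the related sticking-the-landing estimator for location-scale families.

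Heavy-tailed initial distributions were used by Gobet et al. (2016) to keep weighted $L^2$ norms equivalent along a diffusion. This idea motivates the sufficiency part of Proposition 2.2.

Sampling in proportion to the squared norm of the features is a known principle in least squares problems (Strohmer and Vershynin, 2009; Cohen and Migliorati, 2017). Gruhlke et al. (2024) use it to control gradient variance for nonlinear models, and they point out the difficulty of sampling from the resulting law. Estimating sampling weights by random projections is also known (Drineas et al., 2012). Our estimator combines these ideas with a Doob transform. The new parts are an explicit sampler on path space and the proof that a projection of rank four loses only a universal constant.

### 1.2. Notation

We work on a filtered probability space satisfying the usual conditions, with a $d$-dimensional Brownian motion $W$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm, and $\mathbb V$ for the variance. Balls $B(x,r)$ are closed. Unless stated otherwise, constants $c,C>0$ depend only on $d$, $T$, the coefficients, the growth exponents and the initial distribution. They may change from line to line.

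## 2. Gradient Variance of SDE-Based Variational Formulations

We consider the terminal value problem

$$(\partial_t+L)V=0\ \text{ on }\mathbb R^d\times[0,T),\qquad V(\cdot,T)=g,\qquad L=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla_x^2)+b\cdot\nabla_x. \tag{1}$$

Throughout, $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$. Let $(\xi,\tau)$ be $\mathcal F_0$-measurable with values in $\mathbb R^d\times[0,T]$ and $\mathbb P(\tau<T)>0$. Set $X_s=\xi$ for $s\le\tau$, and let

$$dX_s=b(X_s,s)\,ds+\sigma(X_s,s)\,dW_s,\qquad s\ge\tau .$$

For a continuous function $u$ with continuous $\nabla_xu$, define

$$M^u_t=u(\xi,\tau)+\int_0^t\mathbf 1_{\{s\ge\tau\}}(\sigma^\top\nabla_xu)(X_s,s)\cdot dW_s .$$

Let $\mathcal U$ be the space of those $u$ for which $M^u$ is a square-integrable martingale. The residual and the BSDE loss are

$$D_u=g(X_T)-M_T^u,\qquad \mathcal L(u)=\mathbb E[D_u^2]. \tag{2}$$

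Sections 2.1 and 2.2 use the setting of Richter and Berner (2022).

**Assumption 1.** The coefficients $b$ and $\sigma$ are bounded, $\sigma\sigma^\top$ is uniformly elliptic, and (1) has a solution $V\in C^{2,1}\cap\mathcal U$.

Under this assumption, Itô's formula gives

$$D_u=M_T^{V-u}. \tag{3}$$

The standard estimator of the derivative of $\mathcal L$ in a direction $\phi\in\mathcal U$ uses $K$ independent samples:

$$G^{(K)}(u;\phi)=-\frac2K\sum_{k=1}^KD_u^{(k)}M_T^{\phi,(k)},\qquad \mathbb V\big[G^{(K)}(u;\phi)\big]=\frac4K\,\mathbb V\big[D_uM^\phi_T\big]. \tag{4}$$

For a network $u=\Phi_\theta$, the relevant directions are $\phi=\partial_{\theta_i}\Phi_\theta$.

For $\gamma\ge0$, let $[\phi]_\gamma$ be the smallest $\kappa$ such that $|\phi(\xi,\tau)|\le\kappa$ almost surely and $|\nabla_x\phi(x,t)|\le\kappa(1+|x|)^\gamma$ everywhere. Up to an equivalent choice of weight, Richter and Berner (2022, Proposition 2.7) prove that

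$$[u-V]_\gamma\le\varepsilon,\quad[\phi]_\gamma\le\kappa\quad\Longrightarrow\quad\mathbb V\big[G^{(K)}(u;\phi)\big]\le\frac{C\kappa^2\varepsilon^2}{K}. \tag{5}$$

### 2.1. The Exact Variance of the Standard Estimator

The hypothesis of (5) implies $\mathcal L(u)\le C\varepsilon^2$, but there is no converse. Our first result shows that the variance is governed by $\mathcal L(u)$.

**Proposition 2.1 (Sharp stability).** *Let Assumption 1 hold and let $\gamma\ge0$. In (i) and (ii), suppose that $[u-V]_\gamma\le\varepsilon$ and $[\phi]_\gamma\le\kappa$.*

*(i) If $q\ge2$ and $m_q:=\||\xi|^{2\gamma}\|_q<\infty$, then, with $C$ independent of $q$,*

$$\mathbb V\big[G^{(K)}(u;\phi)\big]\le\frac{C\kappa^2}K\,q\,(q^\gamma+m_q)\,\varepsilon^{4/q}\mathcal L(u)^{1-2/q}.$$

*(ii) If $\xi$ is bounded, then*

$$\mathbb V\big[G^{(K)}(u;\phi)\big]\le\frac{C\kappa^2}K\,\mathcal L(u)\log^{1+\gamma}\Big(e+\frac{\varepsilon^2}{\mathcal L(u)}\Big),$$

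*where the right-hand side is read as zero if $\mathcal L(u)=0$.*

*(iii) If $\xi$ is bounded, there are $c>0$ and a smooth $\phi$ with $[\phi]_\gamma\le1$ that have the following property. For all $\varepsilon>0$ and $0<\ell\le c\varepsilon^2$ there is a $u\in\mathcal U$ with $[u-V]_\gamma\le\varepsilon$, $\mathcal L(u)=\ell$ and*

$$\mathbb V\big[G^{(K)}(u;\phi)\big]\ge\frac cK\,\ell\log^{1+\gamma}\Big(e+\frac{\varepsilon^2}\ell\Big).$$

*Proof.* See Appendix A. ∎

The case $q=2$ of (i) is (5). Parts (ii) and (iii) match, so the power of the logarithm cannot be lowered for any PDE satisfying Assumption 1.

The logarithm comes from errors far from the sampling domain. A path travels a distance $R$ with probability $e^{-\Theta(R^2)}$, and along such a path $M^\phi$ can be of order $R^{1+\gamma}$.

### 2.2. The Role of the Initial Distribution

This mechanism suggests starting some paths far away. We therefore ask for which initial distributions there is a $C_*<\infty$ such that

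$$\mathbb V\big[G^{(K)}(u;\phi)\big]\le\frac{C_*}K\,\mathcal L(u)\qquad\text{for all }u,\phi\in\mathcal U\text{ with }[\phi]_0\le1. \tag{6}$$

No closeness of $u$ to $V$ is assumed here. The answer involves the following condition on the law $\mu$ of $\xi$: there are $r>0$ and $A\ge1$ such that

$$\mu(B(x,r+1))\le A\,\mu(B(x,r))\qquad\text{for all }x\in\mathbb R^d. \tag{7}$$

Condition (7) holds when $\mu$ has a density with Lipschitz logarithm, as the Laplace, logistic and Student laws do. It fails for Gaussian and for compactly supported laws.

**Proposition 2.2 (Characterization of robust initial distributions).** *Let Assumption 1 hold and let $\xi\sim\mu$ be independent of $\tau$.*

*(i) Condition (7) implies (6).*

*(ii) If $\tau=0$, then (6) implies (7).*

*(iii) If $\tau=0$, $b=0$ and $\sigma=\mathrm{Id}$, then for every $\mu$ any constant in (6) satisfies $C_*\ge(\pi d-32)T$.*

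*Proof.* See Appendix A. ∎

Heavy tails thus remove the logarithm. However, they change the loss being minimized, and by (iii) they cannot give a dimension-free constant.

### 2.3. A Tilted Estimator

We now keep the loss and change the estimator. Assumption 1 is no longer needed. We treat $p$ directions $\phi=(\phi_1,\dots,\phi_p)$ at once, typically $\phi=\nabla_\theta\Phi_\theta$. Let $H(x,t)\in\mathbb R^{p\times d}$ have rows $(\sigma^\top\nabla_x\phi_i)^\top$, and let $M=(M^{\phi_i})_{i=1}^p$. The gradient to be estimated is

$$\Gamma=-2\,\mathbb E[D_uM_T].$$

We also cover the Euler scheme used in practice. On a grid $\tau=t_0<\dots<t_J=T$ depending only on $\tau$, with steps $\Delta_j=t_{j+1}-t_j$ and independent $\zeta_j\sim\mathcal N(0,\mathrm{Id})$, it reads

$$X_{j+1}=X_j+b_j\Delta_j+\sqrt{\Delta_j}\,\sigma_j\zeta_{j+1},\qquad M_{j+1}=M_j+\sqrt{\Delta_j}\,H_j\zeta_{j+1}.$$

Here $X_0=\xi$, $M_0=\phi(\xi,\tau)$, and a subscript $j$ on a function means evaluation at $(X_j,t_j)$. In this setting $M_T$ means $M_J$, and $D_u$, $\mathcal L$ and $\Gamma$ denote the discretized quantities. We write $\mathbb E_j$ for expectation given $(\xi,\tau,\zeta_1,\dots,\zeta_j)$.

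The estimator needs an upper bound on the directions, in the following form.

**Definition 2.3 (Envelope).** Let $\Lambda:\mathbb R^d\times[0,T]\to(0,\infty)$, put $\Lambda_0=\Lambda(\xi,\tau)$, and suppose that $\bar\Lambda:=\mathbb E[\Lambda_0]<\infty$. In discrete time, $\Lambda$ is an *envelope* for $\phi$ if almost surely

$$\mathbb E_j[\Lambda_{j+1}]\le\Lambda_j\qquad\text{and}\qquad\frac{|M_0|^2}{\Lambda_0}+\sum_{j<J}\Delta_j\frac{\|H_j\|_F^2}{\Lambda_j}\le1. \tag{8}$$

In continuous time, we require that $\Lambda\in C^{2,1}$, that $(\partial_t+L)\Lambda\le0$, that $\sigma^\top\nabla_x\log\Lambda$ is bounded, and that the second inequality in (8) holds with the sum replaced by the integral over $[\tau,T]$.

**Lemma 2.4 (Explicit envelopes).** *Let $m\ge0$ be an integer and $\kappa>0$. Suppose that $|\phi(\xi,\tau)|\le\kappa$, $\|H(x,t)\|_F\le\kappa(1+|x|)^m$ and $\mathbb E|\xi|^{2m}<\infty$. If $m=0$, the constant $(1+T)\kappa^2$ is an envelope. If $m\ge1$, then*

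$$\Lambda(x,t)=C\kappa^2e^{a(T-t)}\Big(1+\sum_{i=1}^dx_i^{2m}\Big)$$

*is an envelope, with $a$ and $C$ independent of $\phi$ and $p$. The same function works in continuous time and on every grid.*

*Proof.* See Appendix A. ∎

Draw a matrix $\Pi\in\mathbb R^{4\times p}$ with independent $\mathcal N(0,1/6)$ entries, and consider the positive process

$$N=\Lambda+|\Pi M|^2 .$$

For fixed $\Pi$, define a path measure by $d\mathbb Q_\Pi=Z\,d\mathbb P$. In discrete time we take

$$Z=\frac{\Lambda_0}{\bar\Lambda}\prod_{j<J}\frac{N_{j+1}}{\mathbb E_j[N_{j+1}]}. \tag{9}$$

In continuous time we take

$$Z=\frac{\Lambda_0}{\bar\Lambda}\exp\Big(\int_\tau^Tv\cdot dW-\frac12\int_\tau^T|v|^2\,dt\Big),\qquad v=\frac{\sigma^\top\nabla_x\Lambda+2(\Pi H)^\top\Pi M}{N}, \tag{10}$$

which reweights the initial law and adds the drift $\sigma v$ to the SDE. Given $\Pi$, draw $K$ independent paths from $\mathbb Q_\Pi$ and set

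$$\widetilde G^{(K)}=-\frac2K\sum_{k=1}^K\frac{D_u^{(k)}M_T^{(k)}}{Z^{(k)}}. \tag{11}$$

**Proposition 2.5 (Global variance bound).** *In either setting, let $\Lambda$ be an envelope for $\phi$. For every $u$ with $\mathcal L(u)<\infty$,*

$$\mathbb E\big[\widetilde G^{(K)}\big]=\Gamma\qquad\text{and}\qquad\mathbb E\big|\widetilde G^{(K)}-\Gamma\big|^2\le\frac{27\bar\Lambda}K\,\mathcal L(u).$$

*Moreover, $\mathbb E|\widetilde G^{(K)}|^2\le27\bar\Lambda\,\mathcal L(u)$. The expectations are over $\Pi$ and the paths.*

*Proof.* See Appendix A. ∎

Under Assumption 1, with $[\phi]_\gamma\le\kappa$ and $\mathbb E|\xi|^{2\lceil\gamma\rceil}<\infty$, Lemma 2.4 gives variance at most $C\kappa^2\mathcal L(u)/K$. This is (5) with $\varepsilon^2$ replaced by the loss and with the hypothesis on $u-V$ removed.

The estimator evaluates $g$ at $K$ points. No method with this budget has a better bound of the same form, apart from the numerical constant.

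**Proposition 2.6 (Optimality).** *Let $b=0$, $\sigma=\mathrm{Id}$, $(\xi,\tau)=(0,0)$, $u=0$ and $\phi\equiv\kappa>0$, so that $\Lambda\equiv\kappa^2$ is an envelope. Consider any randomized estimator of $\Gamma$ that accesses $g$ through $K$ possibly adaptive point evaluations. For each $\ell>0$ there is a $g\in C_c^\infty$ with $\mathcal L(u)\le\ell$ for which its mean squared error is at least $\bar\Lambda\ell/(4K)$.*

*Proof.* See Appendix A. ∎

### 2.4. Algorithmic Consequences

For $\phi=\nabla_\theta\Phi_\theta$, the rows of $\Pi H_j$ are four directional derivatives of $\sigma^\top\nabla_x\Phi_\theta$ with respect to $\theta$. Forward-mode differentiation computes them at a constant multiple of the cost of evaluating this function. The simulation tracks only $\Pi M_j\in\mathbb R^4$, so it needs no per-sample parameter gradients. The estimator (11) is then the ordinary gradient of $K^{-1}\sum_k(D_u^{(k)})^2/Z^{(k)}$, with paths and weights held fixed. Appendix B explains how to sample (9) exactly.

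A variance bound in terms of the loss permits a constant learning rate. The following consequence uses the standard argument for nonnegative smooth losses (cf. Srebro et al., 2010).

**Corollary 2.7 (Linear models).** *Let $\Phi_\theta=\theta\cdot\phi$ and let $\Lambda$ be an envelope for $\phi$. Run stochastic gradient descent from $\theta^{(0)}$ with the estimator (11) and learning rate $\eta=1/(27\bar\Lambda)$. For every $\theta$, the average $\bar\theta$ of $\theta^{(0)},\dots,\theta^{(n-1)}$ satisfies*

$$\mathbb E\,\mathcal L(\Phi_{\bar\theta})\le2\mathcal L(\Phi_\theta)+\frac{27\bar\Lambda\,|\theta-\theta^{(0)}|^2}n .$$

*Proof.* Put $a_k=\mathbb E|\theta^{(k)}-\theta|^2$ and $\ell_k=\mathbb E\,\mathcal L(\Phi_{\theta^{(k)}})$. Convexity and Proposition 2.5 give $a_{k+1}\le a_k-2\eta(\ell_k-\mathcal L(\Phi_\theta))+\eta\ell_k$. Sum over $k<n$ and apply Jensen's inequality. ∎

## 3. Examples

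We evaluate the bounds for two equations considered by Richter and Berner (2022). The examples are analytical, and we report no numerical experiments.

### 3.1. Heat Equation

Let $b=0$, $\sigma=\mathrm{Id}$, $\tau=0$ and $[\phi]_0\le1$. Consider the supremum over $u$ and $\phi$ of $K$ times the variance, divided by the loss. For the standard estimator it is infinite if $\xi$ is Gaussian or uniform on a cube, and it is at least $(\pi d-32)T$ for every law of $\xi$. For the tilted estimator it is at most $27(1+T)$, for every law and every dimension.

Linearly growing gradients can be treated in the same way. If $|\phi(\xi,\tau)|\le\kappa$ and $\|H\|_F^2\le\kappa^2(1+|x|^2/d)$, then

$$\Lambda(x,t)=(1+T)\kappa^2\big(1+|x|^2/d+T-t\big)$$

is an envelope. For $\xi$ uniform on $[-\frac12,\frac12]^d$ this gives $\bar\Lambda=(1+T)(\frac{13}{12}+T)\kappa^2$.

### 3.2. Black–Scholes Model

Let $b(x,t)=\bar bx$ and $\sigma(x,t)=\operatorname{diag}(\beta_ix_i)\bar\sigma$, where $\bar\sigma$ has rows of unit length. Assumption 1 fails here, and typical payoffs are not differentiable. Proposition 2.5 still applies.

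Put $w(x)=1+d^{-1}\sum_ix_i^4$, and suppose that $\mathbb E\,w(\xi)<\infty$, $|\phi(\xi,\tau)|\le\kappa$ and $\|H\|_F^2\le\kappa^2w$. An Euler step of length $\Delta$ multiplies $x_i$ by a $\mathcal N(1+\bar b\Delta,\beta_i^2\Delta)$ variable. Its fourth moment is at most $1+a\Delta$, where $a\ge0$ depends only on $\bar b$, $\max_i|\beta_i|$ and $T$. Hence $(1+T)\kappa^2e^{a(T-t)}w(x)$ is an envelope on every grid.

## 4. Conclusion

On bounded sampling domains, the gradient variance of the BSDE loss is bounded by the loss value times a logarithmic factor, and we have identified that factor exactly. For bounded gradients, heavy-tailed initial distributions remove it, at the price of a dimension-dependent constant. Tilting the paths removes it with a universal constant and leaves the objective unchanged.

Our necessity statement assumes a fixed initial time, and the case of random initial times remains open. The tilted estimator requires a bound on the parameter derivatives. Its guarantee is a worst-case one, and its benefit along typical training runs remains to be measured.

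## A. Auxiliary Results and Proofs

We use two published estimates. The first is the Burkholder–Davis–Gundy inequality with its optimal growth in the exponent (Barlow and Yor, 1982). There is a universal $C$ such that every continuous local martingale $S$ with $S_0=0$ satisfies

$$\big\|\sup_{t\le T}|S_t|\big\|_q\le C\sqrt q\,\big\|\langle S\rangle_T^{1/2}\big\|_q,\qquad q\ge2. \tag{12}$$

The second is the two-sided Gaussian bound (Aronson, 1967; Menozzi et al., 2021). Under Assumption 1, the diffusion has a transition density $\varrho$, and there is a $\beta\ge1$ such that, for $\Delta=s-t\in(0,T]$,

$$\beta^{-1}\Delta^{-d/2}e^{-\beta|x-y|^2/\Delta}\le\varrho(t,y;s,x)\le\beta\Delta^{-d/2}e^{-|x-y|^2/(\beta\Delta)}. \tag{13}$$

Menozzi et al. center the Gaussians along a flow of the drift. For bounded drift this moves the center by $O(\Delta)$ and affects only $\beta$.

**Lemma A.1 (Interpolation).** *For random variables $U,Y\ge0$ and $q\ge2$,*

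$$\mathbb E[UY]\le\mathbb E[U]^{1-2/q}\|U\|_2^{2/q}\|Y\|_q. \tag{14}$$

*If $\mathbb E[U]\le\ell$, $\|U\|_2\le A$ and $\|Y\|_q\le Bq^\alpha$ for all $q\ge2$, then*

$$\mathbb E[UY]\le e\,2^\alpha B\,\ell\log^\alpha(e+A/\ell). \tag{15}$$

*Proof.* Apply Hölder's inequality to $U^{1-2/q}\cdot U^{2/q}\cdot Y$ with exponents $q/(q-2)$, $q$ and $q$. For (15), take $q=2\log(e+A/\ell)$, so that $(A/\ell)^{2/q}\le e$. ∎

**Lemma A.2 (Products of martingales).** *Let $dD=z\cdot dW$ and $dM=h\cdot dW$ be square-integrable martingales. Then*

$$\mathbb E[D_T^2M_T^2]\le\mathbb E[D_0^2M_0^2]+3\,\mathbb E\int_0^T\big(M^2|z|^2+D^2|h|^2\big)\,ds. \tag{16}$$

*If $D_T,M_T\in L^4$, then also*

$$\mathbb E[D_T^2M_T^2]\ge\mathbb E\int_0^T\big(\tfrac12M^2|z|^2-7D^2|h|^2\big)\,ds. \tag{17}$$

*Proof.* By Itô's formula, $D^2M^2$ has drift $M^2|z|^2+D^2|h|^2+4DM\,z\cdot h$ and local martingale part $\int2DM^2\,dD+\int2MD^2\,dM$. The inequality $4|DM\,z\cdot h|\le2M^2|z|^2+2D^2|h|^2$, localization and Fatou's lemma give (16).

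With fourth moments, the inequalities of Hölder, Doob and Burkholder–Davis–Gundy show that the square root of the bracket of the local martingale part is integrable. That part is therefore a martingale. Now (17) follows from $4|DM\,z\cdot h|\le\frac12M^2|z|^2+8D^2|h|^2$. ∎

In the proofs of Propositions 2.1 and 2.2 we write $D_t=M_t^{V-u}$ and $M_t=M^\phi_t$. Their integrands $z$ and $h$ vanish before time $\tau$. By (3), $\mathcal L(u)=\mathbb E[D_0^2]+\mathbb E\int_0^T|z|^2ds$ and $\mathbb E[D_t^2]\le\mathcal L(u)$.

### Proof of Proposition 2.1

Put $Y=\sup_{s\le T}(1+|X_s|)^{2\gamma}$. Since the coefficients are bounded, (12) gives $\|\sup_s|X_s-\xi|\|_q\le C\sqrt q$ for $q\ge2$. Hence

$$\|Y\|_q\le C(q^\gamma+m_q). \tag{18}$$

(i) We have $|M_0|\le\kappa$ and $\langle M\rangle_T\le C\kappa^2Y$. By (12) and (18),

$$\|M_T^2\|_q\le C\kappa^2q\,(q^\gamma+m_q).$$

The same argument for $D$, with exponent two, gives $\|D_T^2\|_2\le C\varepsilon^2$. Apply (14) to the pair $(D_T^2,M_T^2)$ and use (4).

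(ii) Here $m_q\le C$. If $\mathcal L(u)=0$, then $D_u=0$ almost surely. Otherwise, take $q=2\log(e+\varepsilon^2/\mathcal L(u))$ in (i).

(iii) Choose $r_0\ge1$ with $|\xi|\le r_0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,0]$ and equal to one on $[1,\infty)$. For $R\ge2(r_0+1)$, define the time-independent functions

$$\phi(x)=\int_{r_0}^{x_1}\chi(y-r_0)|y|^\gamma\,dy,\qquad\delta_R(x)=\int_R^{x_1}\chi(y-R)\,dy .$$

Both vanish at $\xi$, and $[\phi]_\gamma\le1$, $[\delta_R]_0\le1$. Moreover, $|L\phi|\le C(1+|x|)^\gamma$, and $\phi(x)\ge(R/2)^{1+\gamma}$ whenever $x_1\ge R$.

First take $u=V-\delta_R$ and write $\ell_R=\mathcal L(u)=\mathbb E\int_0^T|z|^2ds$. Choose $t_*<T$ with $\mathbb P(\tau\le t_*)>0$. Let $\mathbf e_1$ be the first unit vector. On $B((R+2)\mathbf e_1,1)$ we have $\nabla_x\delta_R=\mathbf e_1$. Integrate the lower bound in (13) over this ball and over $s\in[(t_*+T)/2,T]$, on the event $\{\tau\le t_*\}$. By ellipticity,

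$$\ell_R\ge e^{-C_0R^2} \tag{19}$$

for some $C_0>0$ independent of $R$.

Itô's formula gives $M_s=\phi(X_s)-\int_\tau^s(L\phi)(X_t,t)\,dt$ for $s\ge\tau$. If $z_s\ne0$, the first coordinate of $X_s$ exceeds $R$, and so

$$M_s^2\ge\tfrac12(R/2)^{2+2\gamma}-CY .$$

Also $|h_s|^2\le CY$. With $U=\langle D\rangle_T+\sup_tD_t^2$, inequality (17) therefore yields

$$\mathbb E[D_T^2M_T^2]\ge cR^{2+2\gamma}\ell_R-C\,\mathbb E[UY].$$

Doob's inequality gives $\mathbb E[U]\le5\ell_R$. Since $D_0=0$ and $\langle D\rangle_T\le C$, we also have $\|U\|_2\le C$. By (15), (18) and (19),

$$\mathbb E[UY]\le C\ell_R\log^\gamma(e+C/\ell_R)\le CR^{2\gamma}\ell_R .$$

Finally, $\mathbb E[D_TM_T]^2\le\ell_R\,\mathbb E[M_T^2]\le C\ell_R$. Hence there is an $R_0$ such that

$$\mathbb V[D_TM_T]\ge cR^{2+2\gamma}\ell_R\qquad\text{for all }R\ge R_0. \tag{20}$$

Now let $\ell\le c\varepsilon^2$ and put $R^2=C_0^{-1}\log(\varepsilon^2/\ell)$. If $c$ is small enough, then $R\ge R_0$ and $R^2\ge(2C_0)^{-1}\log(e+\varepsilon^2/\ell)$. Take

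$$u=V-\sqrt{\ell/\ell_R}\;\delta_R .$$

Then $\mathcal L(u)=\ell$, and (19) gives $\ell/\ell_R\le\varepsilon^2$, so $[u-V]_\gamma\le\varepsilon$. Multiplying (20) by $\ell/\ell_R$ and using (4) proves the claim. ∎

### Proof of Proposition 2.2

We first bound a stochastic integral given the endpoint of the path.

**Lemma A.3 (Bridge estimate).** *Let Assumption 1 hold and let $X$ start from $y$ at time $t$. Let $s>t$ and $S=\int_t^sh\cdot dW$, where $h$ is progressively measurable and $|h|\le1$. For every measurable $f\ge0$,*

$$\mathbb E[S^2f(X_s)]\le C\,\mathbb E\big[(s-t+|X_s-y|^2)f(X_s)\big].$$

*Proof.* Put $\Delta=s-t$, $s_n=s-2^{-n}\Delta$ and $I_n=\int_{s_n}^{s_{n+1}}h\cdot dW$, so that $S=\sum_{n\ge0}I_n$. By the Markov property,

$$\mathbb E[I_n^2f(X_s)]=\int f(x)\,\varrho(t,y;s,x)\,\mathbb E[U_{n,x}I_n^2]\,dx,\qquad U_{n,x}=\frac{\varrho(s_{n+1},X_{s_{n+1}};s,x)}{\varrho(t,y;s,x)} .$$

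The Chapman–Kolmogorov equation gives $\mathbb E[U_{n,x}]=1$ for almost every $x$. By (13) and (12),

$$U_{n,x}\le\beta^2\,2^{(n+1)d/2}e^{\beta|x-y|^2/\Delta},\qquad\|I_n^2\|_q\le C2^{-n}\Delta\,q .$$

Thus (15) with $\alpha=1$ gives

$$\mathbb E[U_{n,x}I_n^2]\le C(n+1)2^{-n}\big(\Delta+|x-y|^2\big).$$

Since $\sum_n\sqrt{(n+1)2^{-n}}<\infty$, Minkowski's inequality in $L^2(f(X_s)\,d\mathbb P)$ concludes the proof. ∎

(i) Put $a(x)=\mu(B(x,r))$. By (7), $a(y)\le Aa(x)$ whenever $|x-y|\le1$. Hence $a(y)\le A^{1+|x-y|}a(x)$ for all $x,y$. For $n\ge1$, the ball $B(x,n)$ is covered by $Cn^d$ balls of radius $r$ centered in it, so $\mu(B(x,n))\le Ce^{Cn}a(x)$. Summing over annuli gives

$$\int|x-y|^2e^{-|x-y|^2/(2\beta T)}\,\mu(dy)\le Ca(x).$$

Let $r_1=\sqrt2\,\beta r$. If $|x-y|>r_1$ and $\Delta=s-t\in(0,T]$, then

$$\frac{|x-y|^2}{\beta\Delta}\ge\frac{\beta r^2}\Delta+\frac{|x-y|^2}{2\beta T}.$$

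Using first the upper and then the lower bound in (13), we get

$$\int_{|x-y|>r_1}|x-y|^2\varrho(t,y;s,x)\,\mu(dy)\le C\Delta^{-d/2}e^{-\beta r^2/\Delta}a(x)\le C\int_{B(x,r)}\varrho(t,y;s,x)\,\mu(dy).$$

Consequently,

$$\int|x-y|^2\varrho(t,y;s,x)\,\mu(dy)\le C\int\varrho(t,y;s,x)\,\mu(dy). \tag{21}$$

Let $[\phi]_0\le1$, so that $|M_0|\le1$ and $|h|\le C$. Apply Lemma A.3 conditionally on $(\xi,\tau)=(y,t)$, with $f=|\sigma^\top\nabla_x(V-u)|^2(\cdot,s)$. Integrate over $y$ using independence and (21), and then over $s$ and $t$. This gives

$$\mathbb E\int_0^TM^2|z|^2\,ds\le C\,\mathbb E\int_0^T|z|^2\,ds\le C\mathcal L(u).$$

The other two terms in (16) are also at most $C\mathcal L(u)$, which proves (6).

For (ii) and (iii) we first derive a consequence of (6) when $\tau=0$. Choose $\lambda$ with $\sigma\sigma^\top\preceq\lambda\,\mathrm{Id}$. Let $[\phi]_0\le1$ and $\phi(\cdot,0)=0$, and take $u=V-\delta$ with $\delta\in C_c^\infty(\mathbb R^d\times(0,T))$. Then $\mathcal L(u)=\mathbb E\int_0^T|z|^2ds$, and

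$$\mathbb V[D_TM_T]\le\tfrac14C_*\mathcal L(u),\qquad\mathbb E[D_TM_T]^2\le\lambda T\mathcal L(u),\qquad\mathbb E\int_0^TD^2|h|^2\,ds\le\lambda T\mathcal L(u).$$

By (17),

$$\mathbb E\int_0^T(M_s^2-C_1)|z_s|^2\,ds\le0,\qquad C_1:=\tfrac12C_*+16\lambda T .$$

Given $f\in C_c^\infty(\mathbb R^d\times(0,T))$, apply this to $\delta=n^{-1}f\sin(nx_1)$ and to $\delta=n^{-1}f\cos(nx_1)$. The two values of $|\sigma^\top\nabla_x\delta|^2$ add up to $f^2|\sigma^\top\mathbf e_1|^2+n^{-2}|\sigma^\top\nabla_xf|^2$. Adding the inequalities and letting $n\to\infty$ gives

$$\mathbb E\int_0^T(M_s^2-C_1)\big(f^2|\sigma^\top\mathbf e_1|^2\big)(X_s,s)\,ds\le0 .$$

This inequality persists when $M$ is an $L^2$ limit of martingales $M^\phi$ of the above kind. The function $f$ is arbitrary, $|\sigma^\top\mathbf e_1|>0$, and $X_s$ has a positive density. Therefore every such limit satisfies

$$\mathbb E[M_s^2\mid X_s=x]\le C_1\qquad\text{for almost every }(x,s). \tag{22}$$

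(ii) For $\phi_n=(1-e^{-nt})x_i$, the martingales $M^{\phi_n}_s$ converge to the $i$-th coordinate of $X_s-\xi-\int_0^sb\,dt$. Since $b$ is bounded, (22) provides $s\in(0,T)$ and $C_2>0$ such that

$$\mathbb E\big[|x-\xi|^2\mid X_s=x\big]\le C_2\qquad\text{for almost every }x .$$

Put $r_2=\sqrt{2C_2}$. For these $x$, Markov's inequality shows that $B(x,r_2)$ carries at least half the mass of $\varrho(0,y;s,x)\,\mu(dy)$. By (13), there is then an $A$ independent of $x$ with

$$\mu(B(x,r_2+3))\le A\,\mu(B(x,r_2)).$$

Every $x'\in\mathbb R^d$ lies within distance one of such an $x$. Hence $\mu(B(x',r_2+2))\le A\,\mu(B(x',r_2+1))$, which is (7).

(iii) Here we may take $\lambda=1$. Fix $T_1\in(0,T)$. Let $\phi_n=\chi_n(t)(|x|^2+1/n)^{1/2}$, where the $\chi_n$ are smooth, take values in $[0,1]$, vanish at zero, and converge pointwise to $\mathbf 1_{(0,T_1)}$. Then (22) applies to

$$M_s=\int_0^{s\wedge T_1}\frac{X_t}{|X_t|}\cdot dW_t .$$

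Let $s\in(T_1,T)$. Given $\xi=y$ and $X_s=x$, the process $X$ is a Brownian bridge with drift $(x-X_t)/(s-t)$. Its coordinates at time $t$ are Gaussian with variance $t(s-t)/s$. A Gaussian variable with variance $\nu$ has mean absolute value at least $\sqrt{2\nu/\pi}$, and $|X_t|\ge d^{-1/2}\sum_i|X_t^i|$. Hence

$$\begin{aligned}-\mathbb E[M_s\mid\xi=y,X_s=x]&=\int_0^{T_1}\mathbb E\Big[\frac{X_t\cdot(X_t-x)}{|X_t|}\,\Big|\,\xi=y,X_s=x\Big]\frac{dt}{s-t}\\&\ge\int_0^{T_1}\Big(\sqrt{\frac{2d\,t(s-t)}{\pi s}}-|x|\Big)\frac{dt}{s-t}.\end{aligned}$$

The last expression does not depend on $y$ and is continuous in $(x,s)$. By (22) and Jensen's inequality, it is at most $\sqrt{C_1}$ on all of $\mathbb R^d\times(T_1,T)$. Set $x=0$ and let $s\downarrow T_1$. Fatou's lemma gives

$$\sqrt{C_1}\ge\sqrt{\frac{2d}{\pi T_1}}\int_0^{T_1}\sqrt{\frac t{T_1-t}}\,dt=\sqrt{\frac{\pi dT_1}2}.$$

Letting $T_1\uparrow T$ yields $\frac12C_*+16T\ge\frac12\pi dT$. ∎

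### Proof of Lemma 2.4

The case $m=0$ is immediate. For $m\ge1$, let $w(x)=1+\sum_ix_i^{2m}$. Then $w\ge c(1+|x|)^{2m}$, and the derivatives of $w$ of order $k=1,2$ are bounded by $C(1+|x|)^{2m-k}$. The coefficients grow at most linearly. Hence $\sigma^\top\nabla\log w$ is bounded and $Lw\le aw$ for some $a\ge0$.

An Euler increment $y=b\Delta+\sqrt\Delta\,\sigma\zeta$ with $\Delta\le T$ satisfies $|y|\le C\sqrt\Delta(1+|x|)(1+|\zeta|)$. After increasing $a$, Taylor's formula gives

$$\mathbb E\,w(x+y)\le w(x)+\Delta\,b\cdot\nabla w(x)+C\,\mathbb E\big[|y|^2(1+|x|+|y|)^{2m-2}\big]\le(1+a\Delta)w(x).$$

Thus $e^{a(T-t)}w$ satisfies the supermartingale condition in both settings. The second inequality in (8), and its integral version, hold once the prefactor in $\Lambda$ is large enough. ∎

### Proof of Proposition 2.5

Define the positive semidefinite matrix

$$\Sigma=\frac{M_0M_0^\top}{\Lambda_0}+\sum_{j<J}\Delta_j\frac{H_jH_j^\top}{\Lambda_j},$$

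with an integral in place of the sum in continuous time. By (8), $\operatorname{tr}\Sigma\le1$.

*Step 1: a pathwise bound on the weight.* We show that, for each $\Pi$, the variable $Z$ is a positive probability density and

$$\frac1Z\le\frac{\bar\Lambda}{N_T}\exp\big(\operatorname{tr}(\Pi\Sigma\Pi^\top)\big). \tag{23}$$

In both settings, the initial value $N_0=\Lambda_0+|\Pi M_0|^2$ satisfies

$$N_0\le\Lambda_0\exp\big(|\Pi M_0|^2/\Lambda_0\big). \tag{24}$$

In discrete time, $Z$ is a product of positive conditional densities. Since $N_j\ge\Lambda_j$,

$$\mathbb E_j[N_{j+1}]\le N_j+\Delta_j\|\Pi H_j\|_F^2\le N_j\exp\big(\Delta_j\|\Pi H_j\|_F^2/\Lambda_j\big).$$

Insert this into (9). The ratios $N_{j+1}/N_j$ telescope, and (24) gives (23).

In continuous time, $2|\Pi M|/N\le\Lambda^{-1/2}$, and therefore

$$|v|\le|\sigma^\top\nabla_x\log\Lambda|+\|\Pi\|_F\|H\|_F\,\Lambda^{-1/2}.$$

For fixed $\Pi$, the integral $\int_\tau^T|v|^2dt$ is thus bounded by a constant. By Novikov's criterion, $Z$ is a probability density. Itô's formula gives

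$$\frac{dN}N=\alpha\,dt+v\cdot dW,\qquad\alpha=\frac{(\partial_t+L)\Lambda+\|\Pi H\|_F^2}N\le\frac{\|\Pi H\|_F^2}\Lambda .$$

Hence $N_T=N_0\,(\bar\Lambda/\Lambda_0)\,Z\exp(\int_\tau^T\alpha\,dt)$, and (24) again gives (23).

*Step 2: averaging over $\Pi$.* Fix a vector $y\in\mathbb R^p\setminus\{0\}$ and a positive semidefinite $\Sigma$ with $\operatorname{tr}\Sigma\le1$. A Gaussian integral gives

$$\mathbb E_\Pi\exp\big(\operatorname{tr}(\Pi\Sigma\Pi^\top)\big)=\det(\mathrm{Id}-\Sigma/3)^{-2}\le\big(1-\tfrac13\operatorname{tr}\Sigma\big)^{-2}\le\tfrac94 .$$

Reweight the law of $\Pi$ by this exponential and normalize. The four rows remain independent centered Gaussians, now with covariance $(6\,\mathrm{Id}-2\Sigma)^{-1}\succeq\frac16\mathrm{Id}$. Under this law, $|\Pi y|^2$ is distributed as $\nu\chi_4^2$ for some $\nu\ge|y|^2/6$. Since $\mathbb E[1/\chi_4^2]=\frac12$,

$$\mathbb E_\Pi\Big[\frac{|y|^2}{|\Pi y|^2}\exp\big(\operatorname{tr}(\Pi\Sigma\Pi^\top)\big)\Big]\le\frac94\cdot6\cdot\frac12=\frac{27}4. \tag{25}$$

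*Step 3: conclusion.* As functions of the path, $D_u$, $M_T$ and $\Sigma$ do not depend on $\Pi$. We use Tonelli's theorem, then (23) with $N_T\ge|\Pi M_T|^2$, and then (25) with $y=M_T$. Paths with $M_T=0$ contribute nothing. We obtain

$$\mathbb E_\Pi\,\mathbb E_{\mathbb Q_\Pi}\Big|\frac{2D_uM_T}Z\Big|^2=4\,\mathbb E_{\mathbb P}\Big[D_u^2\;\mathbb E_\Pi\frac{|M_T|^2}Z\Big]\le27\bar\Lambda\,\mathcal L(u). \tag{26}$$

Given $\Pi$, the variables $-2D_u^{(k)}M_T^{(k)}/Z^{(k)}$ are independent. Each has conditional mean $\Gamma$, whatever the value of $\Pi$. They are therefore unbiased and uncorrelated, and (26) gives the variance bound. The second moment bound follows from (26) by Jensen's inequality. ∎

### Proof of Proposition 2.6

We use the classical argument of Bakhvalov (1959). Here $\mathcal L(u)=\mathbb E[g(W_T)^2]$ and $\Gamma=-2\kappa\,\mathbb E[g(W_T)]$. Choose $2K$ smooth functions $0\le f_i\le1$ with disjoint compact supports and $\mathbb E[f_i(W_T)]\ge1/(4K)$. Let $g=\sqrt\ell\sum_is_if_i$ with independent uniform signs $s_i$. Then $\mathcal L(u)\le\ell$.

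The $K$ evaluations reveal at most $K$ signs. Given these signs and the internal randomness of the estimator, the other signs remain independent and uniform. The conditional variance of $\Gamma$ is therefore at least

$$K\cdot\frac{4\kappa^2\ell}{(4K)^2}=\frac{\kappa^2\ell}{4K}.$$

This is a lower bound for the mean squared error averaged over the signs, and hence for at least one choice of signs. ∎

## B. Further Computational Details

**Sampling the increments.** For the envelopes in Lemma 2.4 and Section 3, $N_{j+1}$ is a function of $\zeta=\zeta_{j+1}$ of the form

$$N_{j+1}=\sum_l(\alpha_l+\omega_l\cdot\zeta)^{2k_l},$$

with at most $d+5$ terms and with coefficients known at step $j$. The normalization $\mathbb E_j[N_{j+1}]$ is thus a sum of explicit Gaussian moments. To sample $\zeta$ under $\mathbb Q_\Pi$:

1. Choose $l$ with probability proportional to the Gaussian mean of the $l$-th term.
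2. Draw the component of $\zeta$ along $\omega_l$ from the density proportional to $(\alpha_l+|\omega_l|z)^{2k_l}e^{-z^2/2}$.
3. Draw the orthogonal components as standard normal variables. If $\omega_l=0$, all of $\zeta$ is standard normal.

Step 2 can be done by rejection from the density proportional to $(\alpha_l^{2k_l}+|\omega_l|^{2k_l}z^{2k_l})e^{-z^2/2}$. This is a mixture of a normal law and a symmetrized $\chi_{2k_l+1}$ law. The acceptance probability is at least $2^{1-2k_l}$.

**Sampling the initial point.** Under $\mathbb Q_\Pi$, the law of $(\xi,\tau)$ is reweighted by $\Lambda_0/\bar\Lambda$. If $\Lambda_0\le\Lambda_{\max}$ almost surely, as on a bounded sampling domain, this factor can be dropped from both the sampler and $Z$. Then (23) holds with $\Lambda_0$ in place of $\bar\Lambda$, so Proposition 2.5 holds with $\Lambda_{\max}$ in place of $\bar\Lambda$.
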